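# The Optimal Convergence Exponent for Smooth Monotone Variational Inequalities in Every Infinite-Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on the unit ball of an arbitrary infinite-dimensional Banach space $X$. The operator is Lipschitz and continuously differentiable, and the numerical range of its derivative lies in a sector of half-angle $\theta\in[0,\pi/2]$. Gradients of convex functions correspond to $\theta=0$, general monotone operators to $\theta=\pi/2$. We prove that the best worst-case dual gap after $N$ evaluations at feasible points, for deterministic or randomized methods, is $N^{-(1-2\theta/\pi+2/r_X)+o(1)}$. Here $r_X$ is the infimum of the power types of uniform convexity of equivalent norms. A method of Frank-Wolfe type attains the exponent $1-2\theta/\pi$ in every space, and this exponent is optimal exactly when $X$ is not superreflexive.

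**Keywords:** Banach spaces, variational inequalities, Frank-Wolfe algorithm, oracle complexity, superreflexivity

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset, of diameter $D<\infty$, of a real Banach space $X$. The operator $F:C\to X^*$ is monotone, continuously differentiable and Lipschitz with constant $L$. We look for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$

The quality of a feasible point is measured by the primal and dual gap functions

$$\phi(x)=\sup_{u\in C}\langle F(x),x-u\rangle,\qquad \psi(x)=\sup_{u\in C}\langle F(u),x-u\rangle .$$

Both vanish exactly at the solutions of (1). Monotonicity, and the use of $x+\tau(u-x)$ as a test point, give

$$0\le\psi(x)\le\phi(x)\le\psi(x)/\tau+\tau LD^2\qquad(0<\tau\le1).\tag{2}$$

Zhu and Marcotte [22] studied the feasible iteration $x^{k+1}=x^k+t_k(Y(x^k)-x^k)$ in reflexive spaces. When $Y(x)$ minimizes $\langle F(x),\cdot\rangle$ over $C$, they obtained $\phi(x^k)=O(1/k)$, assuming among other things that this minimizer is unique and Lipschitz in $x$. They pointed out that uniqueness is a restrictive hypothesis. In finite dimension, Hough [11] has proved convergence without it, and rates are known on strongly convex sets [11] and, in some cases, on polytopes [10]. When $F$ is a gradient, no such hypothesis is needed in any space. This raises the question of what rate a given Banach space allows, and how that rate depends on the asymmetry of $F$.

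We answer this question for every infinite-dimensional space. Three definitions are required.

*Definition 1.* For $\theta\in[0,\pi/2]$, let $\Sigma_\theta=\{ae^{i\omega}:a\ge0,\ |\omega|\le\theta\}$. The operator $F$ has *angle at most* $\theta$ if, for all $x\in C$ and all $\zeta=v+iw$ with $v,w$ in the span of $C-C$,

$$\langle F'(x)\zeta,\bar\zeta\rangle:=\langle F'(x)v,v\rangle+\langle F'(x)w,w\rangle+i\big(\langle F'(x)w,v\rangle-\langle F'(x)v,w\rangle\big)\in\Sigma_\theta .$$

We write $\gamma=1-2\theta/\pi$.

This is Amann's angle-boundedness [1], imposed on the derivative. It does not involve the norm. Angle $0$ means that $F$ is the gradient of a convex function, and every monotone operator has angle at most $\pi/2$. The condition is preserved by sums and by the operation $F\mapsto T^*FT$, where $T$ is bounded and linear. On a Hilbert space, strong monotonicity with modulus $\mu$ gives angle at most $\arccos(\mu/L)$.

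*Definition 2.* Let $2\le r<\infty$. The space $X$ is *$r$-convexifiable* if it has an equivalent norm $|\cdot|$ such that

$$|x|^r+|y|^r-2\left|\tfrac{x+y}{2}\right|^r\ge\|x-y\|^r\qquad\forall x,y\in X.\tag{3}$$

We denote by $r_X$ the infimum of such $r$, with $r_X=\infty$ if there is none.

Equivalently, some equivalent norm has modulus of convexity of power type $r$. One has $r_X<\infty$ if and only if $X$ is superreflexive [18]. For $L^p$ with $1<p<\infty$, $r_X=\max\{2,p\}$.

*Definition 3.* A *feasible $N$-step method* evaluates $F$ at $N$ points of $C$ and then returns a point $\hat x\in C$. Each point may depend on the earlier answers and on a random seed. We set

$$R_N(X,\theta)=\inf_{\text{methods}}\ \sup_F\ \mathbb E\,\psi(\hat x),$$

where $C$ is the closed unit ball $B_X$, and $F$ ranges over the operators with $L=1$ and angle at most $\theta$.

**THEOREM 1** *For every infinite-dimensional Banach space $X$ and every $\theta\in[0,\pi/2]$,*

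$$\lim_{N\to\infty}\frac{\ln R_N(X,\theta)}{\ln N}=-\Big(1-\frac{2\theta}{\pi}+\frac{2}{r_X}\Big).$$

*The upper bound is attained by deterministic methods that use only values of $F$. The lower bound holds for infinitely differentiable operators, even if each evaluation returns all derivatives.*

Let us compare this with earlier work. For gradients, the rate $N^{-1-2/r}$ is classical in $r$-convexifiable spaces [2, 15], and Guzmán and Nemirovski [9] proved matching lower bounds in $\ell^r$. For monotone operators, the rate $1/N$ is classical when $r=2$ [14, 17]. Intermediate rates, governed by the shape of the spectrum, are known for linear equations and for local convergence [3, 6].

The lower bounds of [9, 16, 20] attach arbitrary signs to a fixed family of functionals. They therefore detect only the Rademacher type of $X^*$, which does not determine $r_X$. For instance, let $X$ be the dual of James's nonreflexive space of type 2 [12]. For gradients, that approach gives no more than $N^{-2}$, whereas Theorem 1 gives $N^{-1+o(1)}$. Srebro, Sridharan and Tewari [19] showed that $r_X$ governs *online* optimization, but there the adversary may change the operator at every step. Our main task is to turn a martingale that obstructs renorming into a single smooth operator of prescribed angle.

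Section 2 analyzes a generic algorithm, Section 3 proves the lower bound, and Section 4 specializes the algorithm and completes the proof. The letter $c$ denotes absolute constants. Two known results are recorded first.

**LEMMA 1 (Spitzer-Baxter identity [7, XVIII.3])** *Let $W_n$ be a random walk on the integers with $W_0=0$, and let $\tau$ be the first $n$ with $W_n>0$. For $0<\rho<1$ and $|w|\le1$,*

$$1-\mathbb E[\rho^\tau w^{W_\tau};\tau<\infty]=\exp\Big(-\sum_{n\ge1}\frac{\rho^n}{n}\mathbb E[w^{W_n};W_n>0]\Big).$$

Call a martingale $(M_n)$ *admissible* if it is defined on a finite probability space, takes values in $X^*$, starts at $0$ and has increments of norm at most $1$.

**LEMMA 2 (Pisier [18, Sections 2 and 3], applied to $X^*$)** *Let $2\le r<\infty$. The estimates below are uniform over admissible martingales.*

*(i) If $X$ is $r$-convexifiable, then $\mathbb E\|M_n\|=O(n^{1-1/r})$.*

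*(ii) If $(\mathbb E\|M_n\|^2)^{1/2}=O(n^{1-1/r})$, then $r_X\le r$.*

## 2. Convergence analysis of a generic algorithm with memory

Our algorithm takes a feasible step from an average of past iterates, and it also filters the values of $F$. The two sets of weights come from factoring a multiplier, in the tradition of Zames and Falb [21] and Lessard, Recht and Packard [13]. The direction is chosen by a discounted form of Nesterov's dual extrapolation [17].

Let $F$ have angle at most $\theta$. Fix $\delta\in(0,1/2]$ and put $\rho=1-\delta$. Let $Z_1,Z_2,Z_3$ be independent random variables that are, respectively, standard exponential, standard Cauchy and uniform on $[0,1]$. Set

$$Z=Z_1(\cos\theta+Z_2\sin\theta),\qquad J=\lceil Z-Z_3\rceil .$$

Then

$$\mathbb E e^{-i\omega Z}=\frac1{1+\nu(\omega)},\qquad \nu(\omega)=|\omega|\sin\theta+i\omega\cos\theta .\tag{4}$$

Let $W_n$ be the random walk with steps distributed as $J$. For $|w|\le1$ define

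$$A(w)=\exp\Big(-\sum_{n\ge1}\frac{\rho^n}{n}\mathbb E[w^{W_n};W_n>0]\Big),\qquad B(w)=\exp\Big(-\sum_{n\ge1}\frac{\rho^n}{n}\mathbb E[w^{-W_n};W_n<0]\Big).$$

By Lemma 1, $A(w)=1-\sum_{j\ge1}a_jw^j$ and $B(w)=1-\sum_{j\ge1}b_jw^j$, where $a_j,b_j\ge0$, $\sum a_j\le\rho$ and $\sum b_j\le\rho$. Expanding $\ln(1-\rho\,\mathbb Ew^J)$ shows that, for some $\kappa_0>0$,

$$1-\rho\,\mathbb Ew^J=\kappa_0A(w)B(1/w)\qquad(|w|=1).\tag{5}$$

We put $t=A(\rho)$ and $s=B(\rho)$. Both lie in $(0,1]$.

**LEMMA 3** *One has $t/s\le c\,\delta^\gamma$.*

**Proof:** Let $\chi(\omega)=\mathbb Ee^{-i\omega J}$ and

$$K(\omega)=2\sum_{j\ge1}\rho^j\sin j\omega=\frac{2\rho\sin\omega}{\delta^2+4\rho\sin^2(\omega/2)} .$$

Since $\operatorname{sgn}(j)\rho^{|j|}=\frac1\pi\int_0^\pi K(\omega)\sin j\omega\,d\omega$, we have

$$\ln\frac st=\sum_{n\ge1}\frac{\rho^n}{n}\mathbb E\big[\operatorname{sgn}(W_n)\rho^{|W_n|}\big]=\frac1\pi\int_0^\pi K(\omega)\arg(1-\rho\chi(\omega))\,d\omega .$$

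Given $Z$, the variable $J-Z$ has mean zero and modulus at most $1$. Hence (4) gives $1-\rho\chi(\omega)=\nu(\omega)+O(\delta+\omega^2)$. For $0<\omega\le\pi$ we have $\nu(\omega)=\omega e^{i\gamma\pi/2}$, so

$$|\arg(1-\rho\chi(\omega))-\gamma\pi/2|\le c\,(\omega+\min\{1,\delta/\omega\}).$$

As $0\le K(\omega)\le\min\{2/\omega,2\omega/\delta^2\}$, this error contributes at most an absolute constant to the integral. Finally $\int_0^\pi K=2\ln\frac{1+\rho}{\delta}$, and therefore $\ln(s/t)\ge\gamma\ln(1/\delta)-c$. ■

Choose $x^0\in C$ with $\phi(x^0)\le2LD^2$. For any $x\in C$, a point that minimizes $\langle F(x),\cdot\rangle$ over $C$ to within $LD^2$ will do. Let $h$ be a bounded nonnegative function on $C$ with $h(x^0)=0$, and write $\mathcal L(z,y)=\langle z,y\rangle+h(y)$. We assume that a mapping $Y:X^*\to C$ is available such that, for some $\mu,\eta\ge0$ and $r\geq 2$,

$$\mathcal L(z,u)\ge\mathcal L(z,Y(z))+\mu\|u-Y(z)\|^r-\eta\qquad\forall u\in C,\ z\in X^*.\tag{6}$$

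**Generic algorithm.** Set $x^j=y^j=x^0$ and $g^j=F(x^0)$ for $j\le0$. Set $z^0=F(x^0)$ and $\bar y^0=x^0$. At iteration $k\ge1$, define

$$P_k(y)=ty+\sum_{j\ge1}a_j\rho^jx^{k-j},\qquad Q_k(y)=\frac1s\Big(F(P_k(y))-\sum_{j\ge1}b_j\rho^jF(x^{k-j})\Big),$$

and compute

$$\begin{aligned}
&v^k=Y(z^{k-1}),&&\hat z^k=\rho z^{k-1}+\delta Q_k(v^k),&&y^k=Y(\hat z^k),\\
&x^k=P_k(y^k),&&g^k=Q_k(y^k),\\
&z^k=\rho z^{k-1}+\delta g^k,&&\bar y^k=\rho\bar y^{k-1}+\delta y^k .
\end{aligned}$$

The coefficients of $P_k$ are nonnegative and sum to one, so all evaluation points are feasible. The algorithm is deterministic, and each iteration evaluates $F$ twice. The mapping $Q_k$ is Lipschitz with constant

$$L'=Lt/s\le cL\delta^\gamma .\tag{7}$$

The next two lemmas show that, despite this reduced constant, the pairs $(y^j,g^j)$ satisfy a monotonicity inequality on average. In both proofs we translate $C$ and subtract a constant from $F$, so that $u=0$ and $F(u)=0$.

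**LEMMA 4** *Let $u\in C$, and let $(x^j)_{j\in\mathbb Z}$ be any sequence in $C$ with $\sum\|x^j-u\|<\infty$. Then*

$$\sum_j\langle F(x^j)-F(u),\,x^j-\mathbb E x^{j-J}\rangle\ge0 .$$

**Proof:** By truncation we may assume that only finitely many $x^j$ are nonzero. Let $\xi(\tau)=x^{\lfloor\tau\rfloor}$ and $v(\tau)=\mathbb E\,\xi(\tau-Z)$. Let $V(\tau,\sigma)$ be the Poisson extension of $v$ to the half-plane $\sigma>0$. It is harmonic and takes its values in the polytope spanned by the $x^j$. Its Fourier transform in $\tau$ is $e^{-\sigma|\omega|}\hat\xi(\omega)/(1+\nu(\omega))$. Thus $V$ and all its derivatives are square integrable in $\tau$, locally uniformly in $\sigma>0$. Moreover $\|F(V)\|\le L\|V\|$.

Consider

$$I(\sigma)=\int\langle F(V),\ \cos\theta\,V_\tau-\sin\theta\,V_\sigma\rangle\,d\tau .$$

Differentiate, use $V_{\sigma\sigma}=-V_{\tau\tau}$, and integrate by parts in $\tau$. This gives

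$$\begin{aligned}I'(\sigma)&=\int\langle F'(V)V_\sigma,\cos\theta\,V_\tau-\sin\theta\,V_\sigma\rangle-\langle F'(V)V_\tau,\cos\theta\,V_\sigma+\sin\theta\,V_\tau\rangle\,d\tau\\&=\int(\cos\theta\operatorname{Im}q-\sin\theta\operatorname{Re}q)\,d\tau,\end{aligned}$$

where $q=\langle F'(V)\zeta,\bar\zeta\rangle$ and $\zeta=V_\tau+iV_\sigma$. Since $q\in\Sigma_\theta$, we have $I'\le0$. Also $I(\sigma)\to0$ as $\sigma\to\infty$. Hence $I\ge0$.

The Fourier transform of $\cos\theta\,V_\tau-\sin\theta\,V_\sigma$ is $e^{-\sigma|\omega|}\hat\xi\,\nu/(1+\nu)$, so this function tends to $\xi-v$ in $L^2$ as $\sigma\to0$. By monotonicity,

$$\int\langle F(\xi),\xi-v\rangle\ge\int\langle F(v),\xi-v\rangle=I(0+)\ge0 .$$

It remains to observe that $\int_j^{j+1}v=\mathbb E x^{\lfloor j+Z_3-Z\rfloor}=\mathbb Ex^{j-J}$. ■

**LEMMA 5** *The generic algorithm satisfies, for all $k\ge0$ and $u\in C$,*

$$\sum_{j\le k}\rho^{k-j}\langle g^j-F(u),y^j-u\rangle\ge0 .$$

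**Proof:** Keep the iterates up to index $k$, and continue them by taking $y^j=u=0$, $x^j=P_j(0)$ and $g^j=Q_j(0)$ for $j>k$. By induction,

$$\|x^j\|\le D\min\{1,\rho^{j-k}\}\qquad\forall j\in\mathbb Z.\tag{8}$$

Put $f^j=F(x^j)$, and let $S$ be the shift $(Sx)^j=x^{j-1}$. By construction, $A(\rho S)x=ty$ and $B(\rho S)f=sg$.

We claim that, for every integer $n$,

$$\sum_{j\ge n}\big\langle (A(S^{-1})f)^j,(B(S^{-1})x)^j\big\rangle\ge0 .\tag{9}$$

Let $\tilde x^j=x^j$ for $j\ge n$, and define $\tilde x^j=\sum_{i\ge1}b_i\tilde x^{j+i}$ successively for $j=n-1,n-2,\dots$ Since $0\in C$ and $\sum b_i\le\rho<1$, this sequence lies in $C$ and is summable. Let $\tilde f^j=F(\tilde x^j)$. Lemma 4 and monotonicity give

$$\sum_j\langle\tilde f^j,\tilde x^j-\rho\,\mathbb E\tilde x^{j-J}\rangle\ge0 .$$

By (5), the left side equals $\kappa_0\sum_j\langle(A(S^{-1})\tilde f)^j,(B(S^{-1})\tilde x)^j\rangle$. The terms with $j<n$ vanish, and the others are those of (9). This proves the claim.

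Multiply (9) by $\delta\rho^{-n}$ and sum over $n\in\mathbb Z$. With $A_l,B_m$ denoting the Taylor coefficients of $A,B$, we get

$$\sum_j\sum_{l,m\ge0}\rho^{-j}A_lB_m\langle f^{j+l},x^{j+m}\rangle\ge0 .$$

The series converges absolutely by (8). The substitution $i=j+l+m$ turns it into

$$\sum_i\rho^{-i}\big\langle(B(\rho S)f)^i,(A(\rho S)x)^i\big\rangle=st\sum_{i\le k}\rho^{-i}\langle g^i,y^i\rangle .\qquad■$$

Our merit function is

$$\Phi_k=\delta\sum_{j\le k}\rho^{k-j}\mathcal L(g^j,y^j)-\inf_{u\in C}\mathcal L(z^k,u).$$

At $k=0$ it is a regularized gap function evaluated at $x^0$. Part (i) below plays the role of the descent condition of [22].

**THEOREM 2** *Let $F$ have angle at most $\theta$, let (6) hold, and put $e=2\eta+\max_{0\le a\le D}(\delta L'a^2-\mu a^r)$. Then, for $k\ge1$:*

*(i) $\Phi_k-\Phi_{k-1}\le-\delta\Phi_{k-1}+e$;*

*(ii) $\psi(\bar y^k)\le2LD^2\rho^k+e/\delta+\sup_Ch$.*

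**Proof:** (i) Let $E(z,y)=\mathcal L(z,y)-\inf_C\mathcal L(z,\cdot)$. Since $z^k=\rho z^{k-1}+\delta g^k$,

$$\Phi_k-\rho\Phi_{k-1}=E(z^k,y^k)-\rho E(z^{k-1},y^k).$$

Let $a=\|y^k-v^k\|$. Applying (6) at $z^{k-1}$ gives $E(z^{k-1},y^k)\ge\mu a^r-\eta$. We also have $\|z^k-\hat z^k\|\le\delta L'a$, so (6) at $\hat z^k$ gives

$$E(z^k,y^k)\le\eta+\max_{0\le b\le D}(\delta L'ab-\mu b^r).$$

The assertion follows from $ab\le(a^2+b^2)/2$ and $\rho\ge1/2$.

(ii) We have $\Phi_0\le\phi(x^0)\le2LD^2$, so (i) yields $\Phi_k\le2LD^2\rho^k+e/\delta$. The vectors $z^k$ and $\bar y^k$ are the averages of the $g^j$ and the $y^j$ with weights $\delta\rho^{k-j}$. For $u\in C$, the inequality $h\ge0$ and Lemma 5 therefore give

$$\Phi_k+h(u)\ge\delta\sum_{j\le k}\rho^{k-j}\langle g^j,y^j-u\rangle\ge\langle F(u),\bar y^k-u\rangle .\qquad■$$

## 3. A lower bound valid in every space

The lower bound has two independent parts. The first depends only on $X$. It produces functionals that are all negative at one point of the ball, although each is almost zero at any point chosen from knowledge of its predecessors. The second depends only on $\theta$. It produces an operator that discloses these functionals one at a time.

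Let $\Gamma_n$ be the supremum of $\mathbb E\|M_n\|$ over admissible martingales. This sequence is nondecreasing, and $1\le\Gamma_n\le n$.

**LEMMA 6** *(i) Every admissible martingale satisfies $\mathbb P(\|M_m\|\ge3j\Gamma_m)\le2^{-j}$ for all integers $j,m\ge1$.*

*(ii) If $r_X>2$ and $\alpha=1-1/r_X$, then $\Gamma_n=n^{\alpha+o(1)}$.*

**Proof:** (i) Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $M$ is at distance at least $2\Gamma_m$ from $M_{\tau_i}$. Condition on the past at time $\tau_i\le m$. Markov's inequality for the stopped martingale shows that $\tau_{i+1}\le m$ has conditional probability at most $1/2$. Thus $\mathbb P(\tau_j\le m)\le2^{-j}$. During each stage, $M$ moves by less than $2\Gamma_m+1\le3\Gamma_m$. This proves (i).

(ii) The upper estimate is Lemma 2(i), or is trivial if $r_X=\infty$.

For the lower estimate, let $n\ge2$. Split an admissible martingale of length $nm$ into $n$ blocks of length $m$, with sums $\Delta_1,\dots,\Delta_n$. Put $R=3\lceil\log_2n\rceil\Gamma_m$. Summing the tails in (i) gives $\mathbb E[\|\Delta_k\|;\|\Delta_k\|\ge R]\le6R/n$. Split each $\Delta_k$ according to whether its norm is less than $R$, and center both parts conditionally on the previous blocks. We obtain

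$$\Gamma_{nm}\le2R\,\Gamma_n+12R\le(c\,\Gamma_n\ln n)\,\Gamma_m .$$

Iterating with $n$ fixed gives $\Gamma_m=O(m^a)$, where $n^a=c\,\Gamma_n\ln n$. By (i), the same estimate holds for $(\mathbb E\|M_m\|^2)^{1/2}$. Lemma 2(ii) then forces $a\ge\alpha$. Hence $\Gamma_n\ge n^\alpha/(c\ln n)$. ■

**LEMMA 7** *Let $X$ be infinite-dimensional and $\epsilon>0$. For all large $n$ there exist a number $\beta\ge n^{-1/r_X-\epsilon}$ and, on a finite probability space, random vectors $G_1,\dots,G_n\in B_{X^*}$ and $u\in B_X$ such that:*

*(i) $\beta\le-\langle G_k,u\rangle\le2\beta$ for every $k$ and every outcome;*

*(ii) $\mathbb E|\langle G_k,x\rangle|\le n^{-7}$ whenever $x\in B_X$ is a function of $G_1,\dots,G_{k-1}$.*

**Proof:** Suppose first that $r_X=2$. By Dvoretzky's theorem [5], $X^*$ contains $n^{15}$ vectors $e_i$ with $\frac12\|a\|_2\le\|\sum a_ie_i\|\le\|a\|_2$ for all $a$. Divide them into $n$ groups of equal size. Draw the $G_k$ independently, with $G_k$ uniform in the $k$-th group. Property (ii) holds because $\sum_i\langle e_i,x\rangle^2\le1$ on $B_X$. Take $\beta=1/(3\sqrt n)$. Then $|\beta\sum a_k|\le\frac23\|\sum a_kG_k\|$, so Helly's lemma provides $u\in B_X$ with $\langle G_k,u\rangle=-\beta$ for all $k$.

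Suppose now that $r_X>2$, so that $\alpha=1-1/r_X>1/2$. The idea is that a long block of an extremal martingale has norm about $m^\alpha$, while its value at a point fixed in advance is only about $m^{1/2}$.

Fix an integer $b$ with $b(2\alpha-1)\ge20$, and put $K=\lceil n^{1+\epsilon}\rceil$ and $m=K^b$. All $o(1)$ terms below are deterministic and refer to $K\to\infty$.

*Step 1: normalized blocks.* Choose an admissible martingale with $\mathbb E\|M_{Km}\|\ge\Gamma_{Km}/2$. Let $\Delta_1,\dots,\Delta_K$ be its block sums of length $m$, and let $\mathcal F_k$ be the $\sigma$-field at the end of block $k$. Set

$$R=3\lceil\log_2(8K^2m)\rceil\Gamma_m,\qquad G_k=\Delta_k/R .$$

Since $\|M_{Km}\|\le Km$, the event $\|M_{Km}\|\ge\Gamma_{Km}/4$ has probability at least $1/(4Km)$. By Lemma 6(i), the probability that some $\|G_k\|$ exceeds $1$ is at most $1/(8Km)$. Hence, with probability at least $1/(8Km)$, all the $G_k$ lie in $B_{X^*}$ and some $u\in B_X$ satisfies

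$$\sum_{k=1}^K-\langle G_k,u\rangle\ge\frac{\Gamma_{Km}}{8R}=K^{\alpha+o(1)} .\tag{10}$$

The equality uses Lemma 6(ii).

*Step 2: a common level.* Each term in (10) is at most $1$, and the terms below $1/K$ contribute at most $1$ in total. For each such outcome there are therefore a number $\beta=2^{-j}$, with $1\le j\le\lceil\log_2K\rceil$, and a set $\mathcal I\subset\{1,\dots,K\}$ such that

$$\beta\le-\langle G_k,u\rangle\le2\beta\quad(k\in\mathcal I),\qquad\beta|\mathcal I|\ge K^{\alpha-o(1)} .\tag{11}$$

There are at most $2^K\lceil\log_2K\rceil$ pairs $(\beta,\mathcal I)$. For large $K$, one fixed pair thus occurs on an event $\mathcal A$ of probability at least $4^{-K}$. Our probability space is $\mathcal A$ with the conditional probability. We write $\mathbb E_{\mathcal A}$ for its expectation.

*Step 3: conditioning does not help to predict a block.* Let $x\in B_X$ be $\mathcal F_{k-1}$-measurable. Under the original probability, $\langle\Delta_k,x\rangle$ is a sum of $m$ real martingale differences bounded by $1$. Also $R^2/m\ge K^{20-o(1)}$. For large $K$, Azuma's inequality gives

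$$\mathbb P(|\langle G_k,x\rangle|>K^{-8})\le2\exp\Big(-\frac{K^{-16}R^2}{2m}\Big)\le e^{-K^2}.$$

As $\|G_k\|\le1$ on $\mathcal A$, it follows that

$$\mathbb E_{\mathcal A}|\langle G_k,x\rangle|\le K^{-8}+4^Ke^{-K^2}\le2K^{-8}.\tag{12}$$

*Step 4: the set $\mathcal I$ is large.* Let $\bar G_k=\mathbb E_{\mathcal A}[G_k\mid\mathcal F_{k-1}]$. Taking for $x$ in (12) an almost norming point of $\bar G_k$, we get $\mathbb E_{\mathcal A}\|\bar G_k\|\le2K^{-8}$. On $\mathcal A$, the vectors $(G_k-\bar G_k)/2$ with $k\in\mathcal I$ are the increments of an admissible martingale. Therefore

$$\beta|\mathcal I|\le\mathbb E_{\mathcal A}\Big\|\sum_{k\in\mathcal I}G_k\Big\|\le2\Gamma_{|\mathcal I|}+2K^{-7}.$$

By (11) and Lemma 6(ii), $|\mathcal I|\ge K^{1-o(1)}$, which exceeds $n$ for large $n$. Since $|\mathcal I|\le K$, (11) also gives $\beta\ge K^{-1/r_X-o(1)}\ge n^{-1/r_X-\epsilon}$. Keep the first $n$ indices of $\mathcal I$, in their natural order. Then (11) gives (i), and (12) gives (ii). ■

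We turn to the operator. Let $\mathcal S$ be the unit simplex of $\mathbb R^n$. For $\theta=0$, the mapping below is the gradient of a smoothed maximum with offsets, as in [9]. For $\theta>0$, asymmetry reduces its Lipschitz constant from about $n$ to about $n^\gamma$.

**LEMMA 8** *Let $\theta\in[0,\pi/2]$ and $\epsilon>0$. For all large $n$ there is an infinitely differentiable mapping $\Lambda:\mathbb R^n\to\mathcal S$, of angle at most $\theta$, such that:*

*(i) $\|\Lambda(z)-\Lambda(z')\|_1\le n^{\gamma+\epsilon}\|z-z'\|_\infty$;*

*(ii) $\langle\Lambda(z),z\rangle\ge\max_jz_j-1$;*

*(iii) if $|z_j|\le2n^{-3}$ for all $j\ge k$, then $\Lambda_j(z)=0$ for $j>k$, and $\Lambda(z)=\Lambda(z_1,\dots,z_k,0,\dots,0)$.*

**Proof:** We first construct a smooth mapping $H:\mathcal S\to\mathbb R^n$ and numbers $\Omega,m_0>0$, with $\Omega\le5n$ and $2\Omega/m_0\le n^{\gamma+\epsilon}$, that have the following properties.

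(a) For $\xi\in\mathbb C^n$ with $\sum\xi_j=0$, the number $\langle H'(\lambda)\xi,\bar\xi\rangle$ lies in $\Sigma_\theta$ and has real part at least $m_0\|\xi\|_1^2$.

(b) $|H_i(\lambda)-H_j(\lambda)|\le\Omega$ for all $i,j$.

(c) If $\lambda_j=0$ for all $j>k$, then $H_j(\lambda)\ge H_k(\lambda)+1/(2n)$ for all $j>k$.

Put $\ell=\ln(2n^2)$ and $l_j=\ln\frac{\lambda_j+n^{-2}}2\in[-\ell,0]$.

*Step 1: the case $\theta=0$.* Take $H_j(\lambda)=(j+\ell^{-4}l_j)/n$. The derivative is diagonal and positive. Properties (a)–(c) hold with $\Omega=2$ and, by the Cauchy-Schwarz inequality, $m_0=1/(2n\ell^4)$.

*Step 2: the case $\theta>0$.* Choose $\gamma'$ with $\gamma<\gamma'<\min\{1,\gamma+\epsilon\}$, and let $\theta'=(1-\gamma')\pi/2<\theta$. Let $w_i$ be the Taylor coefficients of $(1-w)^{-1-\gamma'}$. For $i\le n$ they satisfy $0<w_i=\prod_{j\le i}(1+\gamma'/j)\le3n^{\gamma'}$. With $T_j=\sum_{i\ge j}\lambda_i$, define

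$$H_j(\lambda)=\frac jn-\sum_{i>j}w_{i-j-1}\lambda_i+\ell^{-4}\Big(T_j+\frac1n\Big)l_j .$$

Property (b) holds with $\Omega=5n^{\gamma'}$. In the situation of (c), we have $H_k\le k/n$ and $H_j=(j-\ell^{-3})/n$ for $j>k$. So (c) holds.

For (a), extend $\xi$ by zero to $\mathbb Z$, and let $\tau_j=\sum_{i\ge j}\xi_i$. This sequence is supported in $\{2,\dots,n\}$. We have $\langle H'(\lambda)\xi,\bar\xi\rangle=q_1+q_2+q_3$, where

$$q_1=-\sum_{j}\sum_{i>j}w_{i-j-1}\xi_i\bar\xi_j,\qquad q_2=\ell^{-4}\sum_j\frac{T_j+1/n}{\lambda_j+n^{-2}}|\xi_j|^2,\qquad q_3=\ell^{-4}\sum_jl_j\tau_j\bar\xi_j .$$

Let $U$ be the shift $(U\tau)_j=\tau_{j+1}$. Then $\xi=(1-U)\tau$, and the operator in $q_1$ is $-U(1-U)^{-1-\gamma'}$. Summation by parts and Parseval's formula give

$$q_1=\sum_j\big((1-U)^{1-\gamma'}\tau\big)_j\bar\tau_j=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\omega})^{1-\gamma'}|\hat\tau(\omega)|^2d\omega\in\Sigma_{\theta'} .$$

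Because $\gamma'>0$, the function $|1-e^{i\omega}|^{\gamma'-1}$ is integrable. Applying the Cauchy-Schwarz inequality to $\|\tau\|_\infty\le\frac1{2\pi}\int|\hat\tau|$, we obtain

$$\operatorname{Re}q_1\ge c'\|\tau\|_\infty^2,$$

where $c'>0$ depends only on $\gamma'$.

Next, with $T_{n+1}=0$, we have $\frac{\lambda_j}{T_j+1/n}\le\ln\frac{T_j+1/n}{T_{j+1}+1/n}$. Hence

$$\sum_j\frac{\lambda_j+n^{-2}}{T_j+1/n}\le\ln(n+1)+1\le\ell,$$

and the Cauchy-Schwarz inequality gives $q_2\ge\ell^{-5}\|\xi\|_1^2$. Consequently

$$|q_3|\le\ell^{-3}\|\tau\|_\infty\|\xi\|_1\le(c'\ell)^{-1/2}\operatorname{Re}(q_1+q_2).$$

Since $q_1+q_2\in\Sigma_{\theta'}$ and $\theta'<\theta$, property (a) holds for large $n$ with $m_0=\ell^{-5}/2$.

*Step 3: inversion.* By (a), $H$ is strongly monotone on $\mathcal S$ with modulus $m_0$ for the norm $\|\cdot\|_1$. Let $\Lambda^0(z)$ be the unique $\lambda\in\mathcal S$ such that

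$$\langle H(\lambda)-2\Omega z,\lambda'-\lambda\rangle\ge0\qquad\forall\lambda'\in\mathcal S.\tag{13}$$

Adding the inequalities for two values of $z$ shows that $\Lambda^0$ satisfies (i), with constant $2\Omega/m_0$. Taking a vertex for $\lambda'$ and using (b), we get $\langle\Lambda^0(z),z\rangle\ge\max_jz_j-1/2$.

Suppose that $|z_j|\le3n^{-3}$ for $j\ge k$. Let $\lambda$ solve (13) on the face spanned by the first $k$ vertices. It depends only on $z_1,\dots,z_k$. For $j>k$ and large $n$, (c) gives

$$H_j(\lambda)-2\Omega z_j\ge H_k(\lambda)-2\Omega z_k\ge\langle H(\lambda)-2\Omega z,\lambda\rangle .$$

Thus $\lambda$ solves (13) on all of $\mathcal S$, and $\Lambda^0(z)=\lambda$.

Now let $z$ be a point of differentiability of $\Lambda^0$. Put $\lambda=\Lambda^0(z)$, and $\xi=(\Lambda^0)'(z)\zeta$ for $\zeta\in\mathbb C^n$. The coordinates of $\xi$ sum to zero. They vanish off the support of $\lambda$, because there $\Lambda^0_j$ attains its minimum. For $z'$ near $z$, the quantity $H_j(\Lambda^0(z'))-2\Omega z'_j$ is the same for all $j$ in the support of $\lambda$. Hence $H'(\lambda)\xi-2\Omega\zeta$ is constant on that support, and

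$$2\Omega\langle\xi,\bar\zeta\rangle=\overline{\langle H'(\lambda)\xi,\bar\xi\rangle}\in\Sigma_\theta .$$

*Step 4: smoothing.* Let $\Lambda$ be the convolution of $\Lambda^0$ with a smooth probability density supported in $\{\|z\|_\infty\le n^{-3}\}$. Since $\Lambda^0$ is Lipschitz, $\Lambda'$ is an average of derivatives of $\Lambda^0$. The cone $\Sigma_\theta$ is closed and convex, so $\Lambda$ has angle at most $\theta$. Properties (i)–(iii) follow from Step 3. In (ii), smoothing costs at most $2n^{-3}$. ■

We can now combine the two constructions. The comparison with a truncated oracle used below is standard for randomized lower bounds; see for instance [4].

**THEOREM 3** *Let $X$ be infinite-dimensional, $C=B_X$, $\theta\in[0,\pi/2]$ and $0<\epsilon\le1/4$. For all large $N$ there is a finite family of infinitely differentiable operators, with $L=1$ and angle at most $\theta$, with the following property. Every feasible $N$-step method satisfies*

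$$\mathbb E\,\psi(\hat x)\ge N^{-\gamma-2/r_X-4\epsilon}$$

*on some member of the family, even if each evaluation returns all derivatives.*

**Proof:** Apply Lemmas 7 and 8 with $n=N+1$. Put $\sigma=\beta/8$, which is at least $1/n$ for large $n$, and $\kappa=\sigma n^{-\gamma-\epsilon}$. Define

$$Tx=\big(\langle G_j,x\rangle/\sigma\big)_{j\le n},\qquad F(x)=\kappa\sum_{j=1}^n\Lambda_j(Tx)\,G_j .\tag{14}$$

Then $F=\kappa\sigma\,T^*\Lambda T$ has angle at most $\theta$. It is $1$-Lipschitz by Lemma 8(i). Let $F_k$ be the operator obtained from (14) on replacing $G_{k+1},\dots,G_n$ by zero.

Fix the seed of the method. Consider the auxiliary run in which the $k$-th evaluation is answered with $F_k$. Let $x^1,\dots,x^N$ be its evaluation points and $x^n$ its output. Each $x^k$ is a function of $G_1,\dots,G_{k-1}$. By Lemma 7(ii) and Markov's inequality, the event

$$|\langle G_j,x^k\rangle|\le\sigma n^{-3}\qquad\text{for all }1\le k\le j\le n\tag{15}$$

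fails with probability at most $n^2\cdot n^{-7}/n^{-4}=1/n$. When (15) holds, Lemma 8(iii) shows that $F=F_k$ in a neighbourhood of $x^k$. By induction the true run then coincides with the auxiliary one, and $\hat x=x^n$.

Assume (15), and let $w=\frac34\hat x+\frac14u\in C$. Lemma 7(i) gives $\langle G_n,w\rangle\ge-\sigma-\beta/2$ and $\langle F(w),u\rangle\le-\kappa\beta$. By Lemma 8(ii),

$$\langle F(w),w\rangle\ge\kappa(\langle G_n,w\rangle-\sigma)\ge-\tfrac34\kappa\beta .$$

Since $\hat x-w=(w-u)/3$, we conclude that

$$\psi(\hat x)\ge\langle F(w),\hat x-w\rangle\ge\frac{\kappa\beta}{12}\ge\frac1{96}\,n^{-\gamma-2/r_X-3\epsilon}.\tag{16}$$

For each seed, this holds with probability at least $1-1/n$ over the finite family (14). Averaging over the seed completes the proof. ■

## 4. Instantiation of the generic algorithm

Two choices of $h$ suffice to match Theorem 3. In both, we fix the number $k\ge9$ of iterations and take $\delta=2(\ln k)/k$. Then $\delta\le1/2$ and $\rho^k\le k^{-2}\le\delta^2$. Including its initialization, the algorithm evaluates $F$ at $2k+2$ points.

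### 4.1. An LP-based algorithm in an arbitrary space

Take $h=0$, and let $Y(z)$ be any point that minimizes $\langle z,\cdot\rangle$ over $C$ to within $\eta=LD^2\delta^2$. The tolerance is needed only because, in a nonreflexive space, the minimum may not be attained.

**THEOREM 4** *Let $X$ be any Banach space, and let $F$ have angle at most $\theta$. Then the LP-based algorithm satisfies*

$$\psi(\bar y^k)\le c\,LD^2\Big(\frac{\ln k}{k}\Big)^{1-2\theta/\pi}.$$

**Proof:** Condition (6) holds with $\mu=0$. Theorem 2 gives $\psi(\bar y^k)\le2LD^2\delta^2+2LD^2\delta+L'D^2$, and we apply (7). ■

Neither uniqueness nor continuity of $Y$ is required, and $F$ need not be weakly continuous. The function $\psi$ is weakly lower semicontinuous. So if $X$ is reflexive and $\theta<\pi/2$, the outputs have weak cluster points as $k\to\infty$, and each of these solves (1).

### 4.2. A regularized algorithm in a superreflexive space

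Let $|\cdot|$ satisfy (3). In the spirit of Fukushima's regularization [8], take

$$h(y)=\mu|y-x^0|^r,\qquad\mu=L'\delta^{2/r}D^{2-r}.$$

Let $Y(z)$ be the minimizer of $\mathcal L(z,\cdot)$ over $C$, which exists by reflexivity.

**THEOREM 5** *Let $X$ be $r$-convexifiable, and let $F$ have angle at most $\theta$. There is a constant $c_{X,r}$, depending only on $r$ and the renorming, such that*

$$\psi(\bar y^k)\le c_{X,r}\,LD^2\Big(\frac{\ln k}{k}\Big)^{1-2\theta/\pi+2/r}.$$

**Proof:** The value of $\mathcal L(z,\cdot)$ at the midpoint of $u$ and $Y(z)$ is at least its value at $Y(z)$. Together with (3), this gives (6) with $\eta=0$.

If $r=2$, then $\delta L'a^2-\mu a^r$ vanishes identically. If $r>2$, it is positive only for $a<\delta^{1/r}D$. In both cases $e/\delta\le L'D^2\delta^{2/r}$. By equivalence of the norms, $\sup_Ch$ is at most a constant multiple of $\mu D^r=L'D^2\delta^{2/r}$. Theorem 2 and (7) give the result, since $\gamma+2/r\le2$. ■

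**Proof of Theorem 1:** The lower bound is Theorem 3. For the upper bound, take $k=\lfloor N/2\rfloor-1$. If $r_X=\infty$, use Theorem 4. Otherwise use Theorem 5 with $r$ arbitrarily close to $r_X$. ■

**COROLLARY 1** *Let $X$ be infinite-dimensional and $\theta\in[0,\pi/2]$. Then $R_N(X,\theta)=O(N^{-a})$ for some $a>1-2\theta/\pi$ if and only if $X$ is superreflexive. In particular, the class of all monotone, $1$-Lipschitz, continuously differentiable operators on $B_X$ admits a polynomial rate if and only if $X$ is superreflexive.*

Thus the LP-based algorithm has the optimal exponent in $L^1[0,1]$ and in $C[0,1]$. The same is true in reflexive spaces such as the $\ell^2$-sum of the spaces $\ell^\infty_n$. In such a space, some hypothesis beyond monotonicity and Lipschitz continuity, as in [22], is unavoidable for any uniform polynomial rate.

**Remark.** By (2), the lower bound also applies to the primal gap $\phi$, and the upper bounds apply to $\phi$ with half the exponent. We do not determine the exact exponent for $\phi$, nor the factor $N^{o(1)}$ in Theorem 1.

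### 4.3. Consequences for optimization problems

The same construction determines the complexity exponents of convex minimization. Here an evaluation returns the value of the function and a subgradient.

**COROLLARY 2** *Let $X$ be infinite-dimensional. Over feasible $N$-step methods, deterministic or randomized, the best worst-case value of $\mathbb E f(\hat x)-\inf_{B_X}f$ is:*

*(i) $N^{-1-2/r_X+o(1)}$ for twice continuously differentiable convex functions with $1$-Lipschitz derivative;*

*(ii) $N^{-1/r_X+o(1)}$ for $1$-Lipschitz convex functions on $X$.*

**Proof:** For $\theta=0$, the mapping $\Lambda$ is the gradient of a smooth convex function $\varphi$. So (14) is the derivative of $f=\kappa\sigma\,\varphi\circ T$. On the set described in Lemma 8(iii), $\varphi$ does not depend on $z_{k+1},\dots,z_n$. Hence the proof of Theorem 3 remains valid when values of $f$ are returned too. Convexity gives $f(\hat x)-\inf_{B_X} f\ge\psi(\hat x)$, so (16) proves the lower bound in (i). The function $f/\kappa$ is $1$-Lipschitz, and by (16) its error is at least $\beta/12$ on the event (15). This proves the lower bound in (ii).

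For the upper bound in (i), write

$$f(x)-f(u)=\int_0^1\langle f'(x+\tau(u-x)),x-u\rangle\,d\tau .$$

The integrand is at most $\psi(x)/\tau$. For $\tau\le1/N$, it is also at most $N\psi(x)+LD^2/N$. Therefore

$$f(x)-\inf_{B_X} f\le(1+\ln N)\psi(x)+LD^2/N^2,$$

and Theorem 1 applies. The upper bound in (ii) is trivial if $r_X=\infty$. Otherwise it is the classical $O(N^{-1/r})$ rate of mirror descent in an $r$-convexifiable space [16, 19]. ■
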